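# HOFFMAN'S BOUND FOR VECTOR-VALUED LINEAR INEQUALITIES: LATTICES, ALGEBRAIC NUMBERS, AND MATRIX MULTIPLICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In suitable norms, real difference constraints $\xi_u-\xi_v\le a_{uv}$ satisfy Hoffman's bound with the constant $1/2$. We ask what happens when the unknowns and right-hand sides lie in a Banach space ordered by a closed, normal, generating cone $P$. If the space has the Riesz interpolation property, then every real matrix satisfies the bound with a fixed multiple of its scalar constant. Otherwise, the best constant $H_n(P)$ for difference constraints in $n$ unknowns is at least a positive multiple of $1.46^n$. In finite dimensions there are four regimes. The constant is bounded if $P$ is simplicial and infinite if $P$ is not polyhedral. For the remaining cones, it is $\exp(\Theta(n))$ if $P$ can be described, in some coordinates, by algebraic numbers. If not, it eventually exceeds $\exp(n^\alpha)$ for every $\alpha<3/\omega$, where $\omega$ is the exponent of matrix multiplication. For almost every member of a one-parameter family of cones given by integer polynomials, it is at most $\exp(O(n^{3/2}\sqrt{\log n}))$, so the exponent $3/\omega$ is optimal if $\omega=2$. The finite-dimensional classification extends to closed convex sets with nonempty interior.

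**Key words.** error bound, Hoffman constant, ordered Banach space, Riesz interpolation, difference constraints, transcendental number, matrix multiplication

**AMS subject classifications.** 90C31, 90C05, 46B40, 11J82

## 1. Introduction.

Hoffman's bound [11] states that the distance from a point to the solution set of a solvable real system $A\xi\le a$ is at most a constant times the residual, with a constant that does not depend on $a$. Burke and Tseng [8] allowed the symbol $\le$ to denote the order induced by a closed convex cone $K$. For $K$ in a finite-dimensional space, they expressed a constant through a cone $W_1$ of minimal multipliers. They showed that it is finite if $K$ is polyhedral or if $\operatorname{ran}(A)+K$ is the whole space.

Sharp constants for real systems, finite or semi-infinite, are studied in [9], [17]. Their relation to circuit imbalances and total unimodularity is surveyed in [10], and graph constraints with exponential imbalance are given in [3]. Walkup and Wets [18] characterized polyhedra by the Lipschitz behavior of their sections; see also Laraki [14]. Itai [12] and Kyng and Zhang [13] showed that two-commodity network systems, which are vector-valued systems with particular integer data, can encode general linear programs and equations. To our knowledge, it has not been asked which properties of an order govern the growth of Hoffman's constant.

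In this paper, we isolate the effect of the order by keeping the coefficients real. Let $E$ be a nonzero real Banach space ordered by a closed, normal, generating convex cone $P$. For a real $m\times n$ matrix $A$, consider
$$
\sum_j A_{ij}\xi_j\le a_i,\qquad i=1,\dots,m,
$$
with $\xi_j,a_i\in E$. This is the inclusion $A\xi-a\in K$ of [8] with $X=E^n$, $Y=E^m$, and $K=-P^m$. We give $X$ the norm $\max_j\|x_j\|$ and $Y$ the norm $\sum_i\|a_i\|$. Let $H(A,P)\in[0,\infty]$ be the least $\mu$ such that
$$
\inf_{A\xi-a\in K}\|x-\xi\|\le\mu\operatorname{dist}(Ax-a\mid K)\qquad\forall x\in X,\ a\in\operatorname{ran}(A)-K. \tag{1}
$$
We write $H(A)$ when $E=\mathbf R$ with its usual order. Let $H_n(P)$, $n\ge2$, be the supremum of $H(A,P)$ over all systems of *difference constraints*
$$
\xi_u-\xi_v\le a_e,\qquad e=(u,v),
$$
where $e$ runs over the arcs of a directed graph on $n$ nodes. Parallel arcs are allowed. For $E=\mathbf R$ this supremum is $1/2$, so any growth is caused by the order.

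Our first result holds in any dimension. If $E$ has the Riesz interpolation property, then $H(A,P)$ is at most a fixed multiple of $H(A)$ for all $A$ (Theorem 3). Otherwise, $H_n(P)$ grows at least exponentially, with a base independent of $E$ (Theorem 5).

Our second and main result concerns finite-dimensional $E$ (Theorem 12). Call a polyhedral cone *algebraic* if, in some linear coordinates, it is defined by finitely many linear inequalities with algebraic coefficients.

| The cone $P$ | $H_n(P)$ for large $n$ |
|---|---|
| simplicial | bounded |
| polyhedral, algebraic, not simplicial | $\exp(\Theta(n))$ |
| polyhedral, not algebraic | finite, and at least $\exp(n^\alpha)$ for each $\alpha<3/\omega$ |
| not polyhedral | infinite |

Thus the growth of an error bound for incidence matrices tells whether the cone involves a transcendental number. Since $\omega<2.372$ [1], one may take $\alpha=1.26$. The bound $\omega\le9/4$ of the recent preprint [15] would allow every $\alpha<4/3$. We do not determine the best exponent in the third row, but we show that it is at most $3/2$ (Theorem 13). The two estimates meet if $\omega=2$.

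The analysis has three ingredients. First, every element of $W_1$ gives a lower bound on the constant, and a failure of interpolation produces exponentially large elements of $W_1$ (§§2–3). Second, difference constraints over a nonalgebraic cone can simulate any sparse matrix with entries $0,\pm1,\pm\theta$, for some transcendental $\theta$ (§4). Third, the pigeonhole principle gives a very small nonzero number $\lambda\in\mathbf Z[\theta]$, and fast matrix multiplication lets us multiply $k$ unknowns by $\lambda$ with few equations. Chaining these products gives a sparse matrix whose inverse has norm at least $|\lambda|^{-k}$ (§5). Convex sets are treated in §6.

We use the following notation. That $P$ is normal and generating means that, for some $\kappa\ge1$,
$$
-u\le v\le u\ \Longrightarrow\ \|v\|\le\kappa\|u\|, \tag{2}
$$
$$
\text{for each } v\in E \text{ there is a } u \text{ with } -u\le v\le u \text{ and } \|u\|\le\kappa\|v\|. \tag{3}
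$$
These conditions are assumed throughout. In finite dimensions they say that $P$ is pointed and has nonempty interior. The space $E$ has the *Riesz interpolation property* if, whenever $l_i\le u_j$ for all members of two nonempty finite families, some $v$ satisfies $l_i\le v\le u_j$ for all $i,j$. Every vector lattice has this property.

The dual $E^*$ is ordered by the cone $P^*$ of functionals that are nonnegative on $P$, so that $K^\circ=(P^*)^m$. Dual norms are written $\|\cdot\|_*$; this is a maximum on $Y^*$ and a sum on $X^*$. For an incidence matrix, $(A^*y)_v$ is the sum of the $y_e$ leaving $v$ minus the sum of those entering $v$. Nodes are numbered from $0$. We write $a_n\lesssim b_n$ if $a_n\le cb_n$ with $c$ independent of $n$, and $a_n\asymp b_n$ if this holds in both directions.

## 2. Extension of Hoffman's bound to interpolation spaces.

Since $K^\circ$ is pointed, the cone of Burke and Tseng takes the form
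$$
W_1=\{y\in K^\circ:\ 0\le z\le y\text{ and }A^*z=0\text{ imply }z=0\}.
$$
We use the following case of [8, Thm. 8]. Let $A_1,\dots,A_m$ be continuous linear functionals on a normed space. Suppose that $\max_is_i\le\mu\|\sum_i s_iA_i\|_*$ whenever $s\ge0$ is supported on a linearly independent subfamily. Then every solvable system $\langle A_i,\xi\rangle\le a_i$, with solution set $S$, satisfies
$$
\operatorname{dist}(x\mid S)\le\mu\sum_i[\langle A_i,x\rangle-a_i]_+\qquad\forall x. \tag{4}
$$

In [8], $W_1$ is used to bound the constant from above. We need the reverse direction, which follows from a routine Hahn–Banach argument.

**LEMMA 1.** *Suppose that $H=H(A,P)$ is finite. For each $y\in K^\circ$ there is a $y'$ with*
$$
0\le y'\le y,\qquad A^*y'=A^*y,\qquad \|y'\|_*\le H\|A^*y\|_*.
$$
*In particular, $\|y\|_*\le H\|A^*y\|_*$ for all $y\in W_1$.*

*Proof.* Let $\gamma=H\|A^*y\|_*$ and $D=K+\operatorname{ran}(A)$. If $w\in D$ and $A\xi+w\in K$, then $\langle y,w\rangle\le\|A^*y\|_*\|\xi\|$. Hence (1), with $x=0$ and $a=-w$, gives $\langle y,w\rangle\le\gamma\operatorname{dist}(w\mid K)$. It follows that
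$$
p(v):=\inf_{k\in K,\ w\in D}\{\gamma\|v-k+w\|-\langle y,w\rangle\}
$$
satisfies $|p(v)|\le\gamma\|v\|$. The function $p$ is sublinear, so it dominates a linear functional $y'$, and $\|y'\|_*\le\gamma$. Since $p\le0$ on $K$, we have $y'\in K^\circ$. Since $p(-w)\le-\langle y,w\rangle$ for $w\in D$, we have $y-y'\in D^\circ=K^\circ\cap\ker A^*$. If $y\in W_1$, this forces $y'=y$. □

The next lemma records the elementary fact that Fourier–Motzkin elimination uses only interpolation.

**LEMMA 2.** *Suppose that $E$ has the Riesz interpolation property, and let $B$ be a real matrix. The system $B\eta\le b$ is solvable over $E$ if and only if $\sum_i\lambda_ib_i\ge0$ for every real vector $\lambda\ge0$ with $B^T\lambda=0$.*

*Proof.* Necessity is clear. For sufficiency, we use induction on the number of unknowns. If there are none, the condition says that $b\ge0$. Otherwise, the inequalities involving the last unknown can be scaled to read $l_i\le\eta_n$ or $\eta_n\le u_j$, where $l_i,u_j$ depend on the other unknowns. A suitable $\eta_n$ exists exactly when $l_i\le u_j$ for all $i,j$. This follows from interpolation, or from (3) if one family is empty. The reduced system consists of nonnegative combinations of the original inequalities, so it inherits the condition. □

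**THEOREM 3.** *If $E$ has the Riesz interpolation property, then $H(A,P)\le\kappa^2H(A)$ for every real matrix $A$. In particular, $H_n(P)\le\kappa^2/2$.*

*Proof.* Fix $a\in\operatorname{ran}(A)-K$, $x\in X$, and $k\in K$, and let $b=a-Ax$. Applying (3) to the components of $Ax-a-k$, we obtain $r_i\ge0$ with
$$
b_i\ge-r_i,\qquad \sum_i\|r_i\|\le\kappa\|Ax-a-k\|.
$$
Let $r=\sum_ir_i$. We claim that the system
$$
A\eta\le b,\qquad -H(A)r\le\eta_j\le H(A)r\quad\forall j \tag{5}
$$
is solvable. By Lemma 2, it suffices to show that
$$
\sum_i\lambda_ib_i+H(A)\|A^T\lambda\|_1\,r\ge0\qquad\forall\lambda\ge0.
$$
Lemma 1 for $E=\mathbf R$ gives $\lambda=\lambda'+\lambda''$, where both terms are nonnegative, $A^T\lambda''=0$, and $\|\lambda'\|_\infty\le H(A)\|A^T\lambda\|_1$. We have $\sum\lambda_i''b_i\ge0$ because $A\eta\le b$ is solvable, and $\sum\lambda_i'b_i\ge-\|\lambda'\|_\infty r$. This proves the claim.

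If $\eta$ solves (5), then $A(x+\eta)\le a$, and (2) gives $\|\eta\|\le\kappa^2H(A)\|Ax-a-k\|$. Now take the infimum over $k$.

Finally, independent rows of an incidence matrix form a forest. If $s\ge0$ is supported on a forest, deleting an arc $e$ splits its tree into two parts, on which $A^Ts$ sums to $s_e$ and $-s_e$. Hence (4) holds with $\mu=1/2$. □

## 3. Estimating the constant: General case.

We now show that Theorem 3 fails for every other order. The obstruction is a relation among four positive functionals.

**LEMMA 4.** *Suppose that $E$ lacks the Riesz interpolation property. Then there are nonzero $g_0,g_1,g_2,g_3\in P^*$ with $g_0+g_2=g_1+g_3$ and with the following property. If $0\le p_i\le g_i$ for all $i$, $p_0+p_2=p_1+p_3$, and some $p_i$ is zero, then every $p_i$ is zero.*

*Proof.* For $g,h\in P^*$, write $g\perp h$ if the order intervals $[0,g]$ and $[0,h]$ meet only in $0$. By (3), these intervals are bounded and hence weak* compact. Zorn's lemma gives a maximal element $p$ of their intersection, and then $(g-p)\perp(h-p)$. We call this step *cancellation*.

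By Andô's theorem [2], a Banach space with a closed, normal, generating cone has the interpolation property if and only if its dual is a vector lattice. Thus some $f\in E^*$ is such that $\{f,0\}$ has no supremum. The upper bounds of $\{f,0\}$ are the first terms of the decompositions $f=g-h$ with $g,h\in P^*$. Such decompositions exist because $P$ is normal. By cancellation, each upper bound dominates one for which $g\perp h$. If there were only one of the latter kind, it would be the supremum. Hence
$$
f=g-h=g'-h',\qquad g\perp h,\quad g'\perp h',\quad g\ne g'.
$$
Cancel $p$ from $g,g'$ and $q$ from $h,h'$, and set
$$
g_0=g-p,\quad g_1=g'-p,\quad g_2=h'-q,\quad g_3=h-q.
$$
Then $g_0+g_2=g_1+g_3$, and $g_i\perp g_j$ whenever $i-j$ is odd.

Let the $p_i$ be as in the statement. By symmetry, assume $p_0=0$. Then $p_1,p_3\le p_2\le g_2$, so $p_1=p_3=0$ and $p_2=0$. Applying this property to $p_i=g_i$, and using $g_0\ne g_1$, shows that no $g_i$ is zero. □

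**THEOREM 5.** *Let $\rho=1.4655\ldots$ be the real root of $\rho^3=\rho^2+1$. If $E$ lacks the Riesz interpolation property, then there is a $c>0$ such that $H_n(P)\ge c\rho^n$ for all $n\ge5$.*

*Proof.* Take the $g_i$ of Lemma 4, with indices read modulo $4$. Let $N=n-1$ and
$$
s_1=s_2=s_3=1,\qquad s_v=s_{v-1}+s_{v-3}\quad(v\ge4),
$$
so that $s_v\ge\rho^{v-3}$. We construct a graph on $\{0,\dots,N\}$, with arcs colored by residues modulo $4$, together with a multiplier $y$.

1. For $4\le v\le N$ and $w\in\{v-1,v-3\}$, join $v$ and $w$ by an arc of color $v$ carrying $s_wg_v$.
2. For $1\le v\le N$ and each color $i\not\equiv v$ that is still absent at $v$, join $v$ and $0$ by an arc of color $i$ carrying $s_vg_i$.

An arc of color $i$ at a node $v\ge1$ leaves $v$ if $v+i$ is even and enters $v$ otherwise. This is consistent because $v-w$ is odd in step 1.

For $z\in K^\circ$, let $z(v,i)$ be the sum of $z_e$ over the arcs of color $i$ at $v$. Then
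$$
(A^*z)_v=(-1)^v\sum_{i=0}^3(-1)^iz(v,i),\qquad v\ge1. \tag{6}
$$
For $i\not\equiv v$, there is exactly one arc of color $i$ at $v$, and it carries $s_vg_i$. For $v\ge4$, the two arcs of color $v$ at $v$ together carry $s_vg_v$. For $v\le3$, there is no arc of color $v$ at $v$. Thus $(A^*y)_v$ equals $0$ for $v\ge4$, equals $-g_v$ for $v=1,2,3$, and equals $g_1+g_2+g_3$ for $v=0$. Consequently,
$$
\|A^*y\|_*\le6\max_i\|g_i\|_*,\qquad \|y\|_*\ge s_N\min_i\|g_i\|_*.
$$

By Lemma 1, it remains to show that $y\in W_1$. Let $0\le z\le y$ and $A^*z=0$. We show by induction on $v\ge1$ that $z$ vanishes on all arcs at $v$. We have $z(v,v)=0$, trivially if $v\le3$ and by the induction hypothesis if $v\ge4$. By (6), Lemma 4 applies to $p_i=z(v,i)/s_v$ and shows that all four vanish. Hence $z=0$. □

For nonpolyhedral cones of finite dimension, the surjectivity condition of [8] turns out to be necessary as well as sufficient. This fact is a relative of the characterizations of polyhedra in [14], [18].

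**THEOREM 6.** *Suppose that $E$ is finite-dimensional, $P$ is not polyhedral, and $A$ has no zero row. Then $H(A,P)<\infty$ if and only if $\operatorname{ran}(A)+K=Y$. In particular, $H_2(P)=\infty$.*

*Proof.* Sufficiency is [8, Thm. 6(a)]. Suppose that $\operatorname{ran}(A)+K\ne Y$. Then no real vector $\xi$ satisfies $A\xi<0$, since otherwise $\operatorname{ran}(A)$ would meet the interior of $K$. By Gordan's theorem, there is a nonzero $\lambda\ge0$ with $A^T\lambda=0$. Choose it with minimal support, and assume that $\lambda_1=1$.

Let $g\ne h$ be unit vectors on extreme rays of $P^*$. Set $y_1=g$ and $y_i=\lambda_ih$ for $i>1$. Any $z$ with $0\le z\le y$ has the form $z_1=\beta_1g$, $z_i=\beta_ih$, with $0\le\beta\le\lambda$. If also $A^*z=0$, then the rows $A_i$ satisfy $\beta_1A_1=0$ and $\sum_{i>1}\beta_iA_i=0$, so $\beta=0$. Thus $y\in W_1$, and Lemma 1 gives
$$
1\le H(A,P)\,\|A_1\|_1\,\|g-h\|_*.
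$$
Since $P^*$ has infinitely many extreme rays, $\|g-h\|_*$ can be made arbitrarily small. For the last assertion, take two opposite arcs. □

## 4. Reduction to sparse matrices.

In this section we reduce the polyhedral case to a question about real matrices. Let $\Phi$ be a finite set of nonzero vectors in a finite-dimensional normed space $V$, and give $V^n$ the sum norm. For nodes $u\ne v$ and $f\in\Phi$, the *arc $(u,v)$ with label $f$* is the element of $V^n$ with $f$ in position $u$, $-f$ in position $v$, and $0$ elsewhere. Let $\chi_n(\Phi)$ be the least constant such that
$$
\max_e|s_e|\le\chi_n(\Phi)\,\Big\|\sum_es_eL_e\Big\|
$$
for every linearly independent family $(L_e)$ of labeled arcs and all real $s_e$.

This constant is finite and nondecreasing in $n$. Changing the norm, applying a linear isomorphism, or multiplying members of $\Phi$ by nonzero scalars changes it by a factor bounded independently of $n$.

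**LEMMA 7.** *Suppose that $E$ is finite-dimensional and $P$ is polyhedral. Let $\Phi$ consist of one generator of each extreme ray of $P^*$. Then $H_n(P)\asymp\chi_n(\Phi)$.*

*Proof.* Normalize the members of $\Phi$. Consider an independent family with labels $f_e$ and coefficients $s_e$. By reversing arcs, we may assume that $s_e\ge0$. Extremality of the labels and independence show that $y=(s_ef_e)$ belongs to $W_1$. Hence $\chi_n(\Phi)\le H_n(P)$ by Lemma 1.

Conversely, a system of difference constraints is equivalent to the real inequalities $\langle f,\xi_u-\xi_v\rangle\le\langle f,a_e\rangle$, $f\in\Phi$, whose functionals are labeled arcs. At a point $x$, each is violated by at most $\operatorname{dist}(x_u-x_v-a_e\mid -P)$. So (4) gives $H_n(P)\le|\Phi|\chi_n(\Phi)$. □

Call $\Phi$ *algebraic* if, in some basis of $V$, each member of $\Phi$ is a multiple of a vector with algebraic coordinates. In Lemma 7, $\Phi$ is algebraic exactly when $P$ is. Let
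$$
\Psi_\theta=\{(1,0),(0,1),(1,1),(\theta,1)\}\subset(\mathbf R^2,\|\cdot\|_1).
$$
The next lemma extracts such a planar set from $\Phi$. The spanning-forest normalization and the use of chordless cycles are standard in matroid representation theory; see [16].

**LEMMA 8.** *Suppose that no two members of $\Phi$ are parallel.*

(a) *If $\Phi$ is linearly dependent, then $\chi_n(\Psi_1)\lesssim\chi_n(\Phi)$.*

(b) *If $\Phi$ is not algebraic, then $\chi_n(\Psi_\theta)\lesssim\chi_n(\Phi)$ for some transcendental $\theta$.*

*Proof.* We first prove a contraction principle. Let $S,\Phi'\subset\Phi$ with $S$ independent. Suppose that a linear map $\pi:\operatorname{span}(S\cup\Phi')\to\mathbf R^2$ has kernel $\operatorname{span}(S)$ and maps $\Phi'$ onto $\Psi_\theta$. We claim that
$$
\chi_n(\Psi_\theta)\lesssim\chi_n(\Phi). \tag{7}
$$
Take an independent family labeled by $\Psi_\theta$, and lift its labels to $\Phi'$. For each $v\ne0$ and $f\in S$, add the arc $(v,0)$ with label $f$. The enlarged family is independent: in a vanishing combination, applying $\pi$ shows that the old coefficients are zero, and then so are the new ones.

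Fix a complement $U$ of $\ker\pi$. Given the old coefficients, choose the new ones so that the combination has its value in $U$ at every node $v\ne0$. The same then holds at $0$, since the values sum to zero. As $\pi$ is injective on $U$, the norm of this combination is at most a fixed multiple of the norm of the original one. This proves (7).

(a) After rescaling, a minimal dependent subset has the form $b_1,\dots,b_\ell,\ b_1+\dots+b_\ell$, with $\ell\ge2$ and the $b_i$ independent. Apply (7) with $S=\{b_3,\dots,b_\ell\}$, $\pi b_1=(1,0)$, and $\pi b_2=(0,1)$.

(b) Choose a basis $B\subset\Phi$ of $\operatorname{span}(\Phi)$. Form the bipartite graph that joins $f\in\Phi\setminus B$ to $b\in B$ when the $b$-coordinate of $f$ is nonzero, and use this coordinate as the weight of the edge. Rescale the vectors so that all edges of a spanning forest have weight $1$. The edges of algebraic weight then form a subgraph $G$ with the same components as the whole graph.

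Since $\Phi$ is not algebraic, some edge has transcendental weight. Choose one whose ends are closest in $G$, and complete it to a cycle by a shortest path in $G$. This cycle has no chord. Indeed, an algebraic chord would shorten the path, and a transcendental chord would have closer ends.

Write the cycle as $b_1,f_1,\dots,b_\ell,f_\ell$, where $\ell\ge2$ and $f_\ell b_1$ is the transcendental edge. Let $B'=B\setminus\{b_1,\dots,b_\ell\}$. After rescaling along the path by algebraic factors, we have, modulo $\operatorname{span}(B')$,
$$
f_i\equiv b_i+b_{i+1}\quad(i<\ell),\qquad f_\ell\equiv b_\ell+\theta'b_1,
$$
with $\theta'$ transcendental. Define $\pi B'=0$, $\pi b_1=(1,0)$, and $\pi b_i=(0,(-1)^i)$ for $i\ge2$. The kernel of $\pi$ has the basis $S=B'\cup\{f_2,\dots,f_{\ell-1}\}$. The images of $b_1,b_2,f_1,(-1)^\ell f_\ell$ form $\Psi_\theta$ with $\theta=(-1)^\ell\theta'$. Now apply (7). □

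Say that a real matrix has *$\theta$-size at most $\sigma$* if it is a sum of at most $\sigma$ *terms*, each of which is a matrix whose only nonzero entry lies in $\{\pm1,\pm\theta\}$. The following encoding is in the spirit of [12], [13].

**LEMMA 9.** *If $M$ has independent columns and $\theta$-size at most $\sigma$, then*
$$
\|t\|_\infty\le2\chi_{3\sigma+1}(\Psi_\theta)\,\|Mt\|_1\qquad\forall t.
$$

*Proof.* Delete the zero rows. Take a node $0$, a node $w_i$ for each row, and nodes $p_\tau,q_\tau$ for each term $\tau$. There are at most $3\sigma+1$ nodes. For each column, with terms $\tau_1,\dots,\tau_r$, form the cycle
$$
0\to p_{\tau_1}\to q_{\tau_1}\to\cdots\to p_{\tau_r}\to q_{\tau_r}\to0.
$$
If $\tau$ has the entry $\pm\gamma$ with $\gamma\in\{1,\theta\}$, give the arc $(p_\tau,q_\tau)$ the label $(\gamma,1)$. Give the other arcs of the cycle the label $(0,1)$. For a term $\tau$ in row $i$, add two arcs with label $(1,0)$. These are $(w_i,p_\tau)$ and $(q_\tau,0)$ if the sign is plus, and $(0,p_\tau)$ and $(q_\tau,w_i)$ if it is minus.

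A combination of these arcs vanishes at all the nodes $p_\tau,q_\tau$ exactly when, for each column $j$, the arcs of its cycle have a common coefficient $t_j$ and the two added arcs of each of its terms have coefficient $\gamma t_j$. The value at $w_i$ is then $((Mt)_i,0)$, and the value at $0$ is minus the sum of these. Hence the family is independent, and the combination has norm at most $2\|Mt\|_1$. □

## 5. Estimating the constant: Polyhedral case.

The exponent $\omega$ is the infimum of the numbers $\log_mr$ such that $m\ge2$ and two $m\times m$ matrices can be multiplied by a bilinear formula over $\mathbf Q$ with $r$ products. It is the same over all fields of characteristic zero, and always $r\ge m^2$; see [7, Chap. 15].

The next lemma is the heart of the argument. It organizes polynomial evaluation as a matrix product, a device due to Brent and Kung [4]. For the conditioning of matrices with entries $0$ and $1$, see [5].

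**LEMMA 10.** *Let $\theta$ be transcendental and $0<\alpha<3/\omega$. For every sufficiently large $\sigma$, there are a nonsingular matrix $M$ of $\theta$-size at most $\sigma$ and a vector $t\neq0$ with*
$$
\|t\|_\infty\ge\exp(\sigma^\alpha)\,\|Mt\|_1.
$$

*Proof.* Fix $\beta$ with $\omega<\beta<3/\alpha$. After clearing denominators, we have, for some $m\ge2$ and $r\le m^\beta$, an identity for $m\times m$ matrices
$$
D\,QR=\sum_{\nu=1}^r\phi_\nu(Q)\,\psi_\nu(R)\,Z_\nu. \tag{8}
$$
Here $D$ is a positive integer, $\phi_\nu,\psi_\nu$ are integer linear forms, and the $Z_\nu$ are integer matrices. Let $k=m^\ell$ with $\ell$ large. Implied constants below depend only on $\theta$ and (8).

First, we find a small number. The $2^{k^2}$ sums $\sum_{i,j=0}^{k-1}\epsilon_{ij}2^i\theta^j$ with $\epsilon_{ij}\in\{0,1\}$ are distinct, because $\theta$ is transcendental and binary expansions are unique. Their absolute values are at most $2^{O(k)}$. Subtracting two closest sums gives a matrix $Q\in\{0,\pm1\}^{k\times k}$ with
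$$
0<\Big|\sum_{i,j}Q_{ij}2^i\theta^j\Big|\le2^{-k^2+O(k)}.
$$
Since $D^\ell=k^{O(1)}$, the number $\lambda:=D^\ell\sum_{i,j}Q_{ij}2^i\theta^j$ satisfies, for large $k$,
$$
0<|\lambda|\le\exp(-k^2/2). \tag{9}
$$

Second, we multiply $k$ inputs $u_1,\dots,u_k$ by $\lambda$. We use instructions that define a new variable as $0$, as the sum or difference of two earlier variables, or as $\theta$ times an earlier variable. The computation has three stages.

1. Compute the $k\times k$ matrix $R_{jl}=\theta^ju_l$, where $0\le j<k$. This takes at most $k^2$ instructions.
2. Compute $D^\ell QR$ by applying (8) recursively to blocks. Since $Q$ is fixed, the values of the forms $\phi_\nu$ are constants and need no instructions. At depth $j$ there are $r^j$ calls, each using $O(m^{2(\ell-j)})$ instructions, so each depth uses $O(r^\ell)$. At depth $\ell$ there are $r^\ell$ multiplications of a variable by a fixed integer of absolute value at most $2^{O(\ell)}$. Each takes $O(\ell)$ instructions by doubling and adding.
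3. Compute $w_l=\sum_i2^i(D^\ell QR)_{il}$ by Horner's rule. This takes $O(k^2)$ instructions.

The outputs are $w_l=\lambda u_l$, and the number of instructions is $O(\ell r^\ell)=O(k^\beta\log k)$.

Third, we feed each output into the next input. Let $t$ list the inputs and all computed variables. Write each instruction as a homogeneous equation with at most three terms, and append
$$
u_{l+1}-w_l=0\quad(l<k),\qquad w_k=0.
$$
This is a square system $Mt=0$ of $\theta$-size at most $Ck^\beta\log k$, for a constant $C$. All equations but the last determine $t$ linearly from $u_1$ and give $w_k=\lambda^ku_1$. Since $\lambda\ne0$, the matrix $M$ is nonsingular. The vector $t$ obtained from $u_1=1$ has $\|t\|_\infty\ge1$ and, by (9),
$$
\|Mt\|_1=|\lambda|^k\le\exp(-k^3/2).
$$
Given a large $\sigma$, take the largest power $k$ of $m$ with $Ck^\beta\log k\le\sigma$. Then $\sigma=O(k^\beta\log k)$, and $\alpha\beta<3$ gives $\sigma^\alpha\le k^3/2$. □

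**LEMMA 11.** *Suppose that no two members of $\Phi$ are parallel.*

(a) *If $\Phi$ is linearly independent, then $\chi_n(\Phi)$ is bounded.*

(b) *If $\Phi$ is linearly dependent and algebraic, then $\chi_n(\Phi)=\exp(\Theta(n))$.*

(c) *If $\Phi$ is not algebraic and $\alpha<3/\omega$, then $\chi_n(\Phi)\ge\exp(n^\alpha)$ for all large $n$.*

*Proof.* (a) We may take $\Phi$ to be the standard basis, with the $\ell_1$-norm. In an independent family, the arcs with a given label form a forest. Hence $\chi_n(\Phi)\le1/2$, as in the proof of Theorem 3.

(b) The map $t\mapsto(t_1,t_2-2t_1,\dots,t_N-2t_{N-1})$ is nonsingular, has $1$-size at most $3N$, and sends $(1,2,\dots,2^{N-1})$ to a unit vector. Lemmas 8(a) and 9 therefore give the lower bound.

For the upper bound, we may assume that $\Phi\subset(\mathbf R^d,\|\cdot\|_1)$ and that all coordinates are algebraic integers in a number field of degree $\nu$. An independent family of $r$ arcs is an $nd\times r$ matrix, and it has a nonsingular $r\times r$ submatrix $B$. Each column has at most $2d$ nonzero entries, drawn from a fixed finite set. Thus all minors of $B$, and all their conjugates, have modulus at most $C^n$, where $C\ge1$ depends only on $\Phi$. The field norm of $\det B$ is a nonzero integer, so $|\det B|\ge C^{-(\nu-1)n}$. By Cramer's rule, $\chi_n(\Phi)\le C^{\nu n}$.

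(c) Combine Lemmas 8(b) and 9 with Lemma 10, using in the latter a positive exponent strictly between $\alpha$ and $3/\omega$. □

We can now state the main result.

**THEOREM 12.** *Let $P$ be a closed pointed convex cone with nonempty interior in a finite-dimensional normed space.*

(a) *If $P$ is simplicial, then $H_n(P)$ is bounded.*

(b) *If $P$ is polyhedral and algebraic but not simplicial, then $H_n(P)=\exp(\Theta(n))$.*

(c) *If $P$ is polyhedral but not algebraic, then $H_n(P)$ is finite for all $n$. For every $\alpha<3/\omega$, it is at least $\exp(n^\alpha)$ for all large $n$.*

(d) *If $P$ is not polyhedral, then $H_n(P)=\infty$ for all $n\ge2$.*

*Proof.* Part (d) follows from Theorem 6. In the other cases, take $\Phi$ as in Lemma 7. No two of its members are parallel, since $P^*$ is pointed. It is independent exactly when $P$ is simplicial. Now apply Lemmas 7 and 11. □

Next we show that the exponent in (c) cannot be raised above $3/2$. The proof controls clusters of roots by the discriminant, a classical method in transcendence theory; see [6, App. A].

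**THEOREM 13.** *Let $f_1,\dots,f_k\in\mathbf Z[T]^d$ and*
$$
P_\theta=\{v\in\mathbf R^d:\langle f_i(\theta),v\rangle\ge0,\ i=1,\dots,k\}.
$$
*For almost every real $\theta$ for which $P_\theta$ is pointed and has nonempty interior, there is a constant $C_\theta$ such that*
$$
H_n(P_\theta)\le\exp\big(C_\theta\,n^{3/2}\sqrt{\log n}\big)\qquad\forall n\ge2.
$$

*Proof.* Form the matrix over $\mathbf Z[T]$ whose columns are all arcs on $n$ nodes with labels $f_1,\dots,f_k$. Let $\mathcal F_n$ be the set of its nonzero minors. There are $nd$ rows and at most $kn^2$ columns, so $|\mathcal F_n|\le\exp(O(n\log n))$. Since each column has at most $2d$ nonzero entries, each $p\in\mathcal F_n$ has degree $O(n)$ and length $L(p)\le\exp(O(n))$. Here $L$ denotes the sum of the absolute values of the coefficients.

Put $N=\sqrt{n\log n}$. By Lemma 7 and Cramer's rule, it suffices to show that, for almost every $\theta$,
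$$
-\log|p(\theta)|\le O(nN)\qquad\text{uniformly in }p\in\mathcal F_n. \tag{10}
$$

For a nonzero $q=a\prod_j(T-\zeta_j)\in\mathbf Z[T]$, let
$$
\mathsf M(q)=|a|\prod_j\max(1,|\zeta_j|),\qquad t(q)=\deg q+\log\mathsf M(q).
$$
The function $t$ is nonnegative and additive on products, and $\mathsf M(q)\le L(q)\le2^{\deg q}\mathsf M(q)$. Hence $t(p)=O(n)$ on $\mathcal F_n$, and at most $\exp(O(j^2))$ integer polynomials have $t(q)\le j$. By the Borel–Cantelli lemma, almost every $\theta$ is transcendental and admits a $\Lambda\ge1$ such that
$$
\begin{aligned}
|\theta-\zeta|&\ge\exp(-\Lambda t(q)^2)&&\text{for every root }\zeta\text{ of every nonconstant }q\in\mathbf Z[T],\\
|\theta-\zeta|&\ge\exp(-\Lambda n\log n)&&\text{for every root }\zeta\text{ of every }p\in\mathcal F_n,\ n\ge2.
\end{aligned}\tag{11}
$$

Fix such a $\theta$. Let $q\in\mathbf Z[T]$ be an irreducible factor of some $p\in\mathcal F_n$, of degree $g\ge1$, and write $t=t(q)$. Order its roots by increasing distance from $\theta$, and set $x_j=\max(0,-\log|\theta-\zeta_j|)$. By (11),
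$$
x_g\le\dots\le x_1\le\Lambda\min(t^2,N^2).
$$
For $i<j$ we have
$$
|\zeta_i-\zeta_j|\le2\exp(-x_j)\max(1,|\zeta_i|)\max(1,|\zeta_j|).
$$
This is trivial if $x_j=0$, and otherwise it follows from $|\zeta_i-\zeta_j|\le2|\theta-\zeta_j|$. The discriminant of $q$ is a nonzero integer, so
$$
1\le|a|^{g-1}\prod_{i<j}|\zeta_i-\zeta_j|\le2^{g(g-1)/2}\,\mathsf M(q)^{g-1}\exp\Big(-\sum_j(j-1)x_j\Big).
$$
Thus $\sum_j(j-1)x_j\le t^2$. Splitting the sum $\sum_jx_j$ after the index $J=\lceil t/N\rceil$, we obtain
$$
-\log|q(\theta)|\le\sum_jx_j\le Jx_1+\frac{t^2}J\le x_1+\frac tNx_1+tN\le(2\Lambda+1)\,tN.
$$
Summing over the nonconstant irreducible factors of $p$, with multiplicity, gives $-\log|p(\theta)|\le(2\Lambda+1)t(p)N$. This proves (10). □

*Remarks.*

1. For $\theta>3$, let $P_\theta\subset\mathbf R^3$ be the cone of polynomials of degree at most two that are nonnegative at $0,1,2,3,\theta$. Its five facet normals are the corresponding vectors $(1,\tau,\tau^2)$. Writing brackets for their determinants, the ratio
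$$
\theta':=\frac{[0,1,3]\,[0,2,\theta]}{[0,2,3]\,[0,1,\theta]}=\frac{2(\theta-2)}{\theta-1}
$$
is unchanged by rescaling the vectors or changing the basis. So $P_\theta$ falls under Theorem 12(b) when $\theta$ is algebraic and under Theorem 12(c) otherwise. For almost every $\theta>3$,
$$
\frac3\omega\le\liminf_{n\to\infty}\frac{\log\log H_n(P_\theta)}{\log n}\le\limsup_{n\to\infty}\frac{\log\log H_n(P_\theta)}{\log n}\le\frac32.
$$

2. We do not know whether the lower bound $3/2$ holds unconditionally. In the other direction, an upper bound $\exp(O(n^\alpha))$ with $\alpha<3/2$ for even one nonalgebraic polyhedral cone would prove that $\omega>2$.

3. No upper bound covers all of case (c). In Remark 1, the linear map $(1,\tau,\tau^2)\mapsto(2\tau(\tau-2),\tau(\tau-1))$ and (7) give $\chi_n(\Psi_{\theta'})\lesssim H_n(P_\theta)$. Apply Lemma 9 to the $1\times1$ matrices $q\theta'-p$ with integers $p,q$. If $\theta'$ is a sufficiently well approximable Liouville number, then $H_n(P_\theta)$ exceeds a sequence prescribed in advance for infinitely many $n$.

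## 6. Extension to convex set inclusion.

Let $C\ne E$ be a closed convex set with nonempty interior in a finite-dimensional normed space $E$. Consider the systems
$$
\xi_u-\xi_v-b_e\in C,\qquad e=(u,v). \tag{12}
$$
Let $H_n(C)$ be the least $\mu$ such that, for every solvable system (12) on $n$ nodes and every $x\in E^n$, the distance from $x$ to the solution set is at most $\mu\sum_e\operatorname{dist}(x_u-x_v-b_e\mid C)$. For $C=\pm P$, this agrees with the earlier definition.

Call a boundary point of $C$ *smooth* if $C$ has a unique supporting hyperplane there. From each line spanned by an outer unit normal at a smooth point, choose one such normal, and let $\Phi(C)$ be the resulting set. The set $C$ is the intersection of its supporting half-spaces at smooth points [19, Thm. 18.8]. Hence $\Phi(C)$ is finite exactly when $C$ is polyhedral, and it then lists the facet directions.

**THEOREM 14.** *Let $C$ be as above. If $C$ is not polyhedral, then $H_2(C)=\infty$. If $C$ is polyhedral, then $H_n(C)\asymp\chi_n(\Phi(C))$, so its growth is given by the three cases of Lemma 11.*

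*Proof.* We first show that $\chi_n(\Phi)\le H_n(C)$ for every finite $\Phi\subset\Phi(C)$. Take an independent family $(L_e)$ with labels $f_e$ and coefficients $s_e$, not all zero. By reversing arcs, assume that $s_e\ge0$, and let $s_{e_0}$ be the largest coefficient. Choose a smooth point $c_e$ with outer normal $f_e$, and set $b_e=-c_e$. Then $0$ solves (12), and every solution $\xi$ satisfies $\langle L_e,\xi\rangle\le0$ for all $e$.

By independence, there is an $x$ with $\langle L_{e_0},x\rangle=1$ and $\langle L_e,x\rangle=0$ for $e\ne e_0$. The tangent cone of $C$ at $c_e$ is the half-space $\{f_e\le0\}$. Therefore the total residual at $\epsilon x$ is $\epsilon+o(\epsilon)$ as $\epsilon\downarrow0$. For every solution $\xi$,
$$
\epsilon s_{e_0}\le\Big\langle\sum_es_eL_e,\ \epsilon x-\xi\Big\rangle\le\Big\|\sum_es_eL_e\Big\|_*\|\epsilon x-\xi\|.
$$
Taking the infimum over $\xi$, dividing by $\epsilon$, and letting $\epsilon\downarrow0$ proves the claim.

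If $C$ is not polyhedral, then $\Phi(C)$ contains distinct members $f,g$ that are arbitrarily close. Two opposite arcs with these labels give $H_2(C)\ge1/(2\|f-g\|_*)$, so $H_2(C)=\infty$.

If $C$ is polyhedral, write (12) as real inequalities, one for each arc and each facet. Their functionals are labeled arcs, since a facet with normal $-f$ gives the reversed arc with label $f$. As in Lemma 7, (4) yields $H_n(C)\le2|\Phi(C)|\chi_n(\Phi(C))$. □

*Remarks.*

1. For a compact convex body $C$, the sequence $H_n(C)$ is bounded exactly when $C$ is a parallelotope.

2. All four regimes occur in the plane. A parallelogram gives a bounded sequence. A triangle, or a convex quadrilateral with edge slopes $0,\infty,1,\sqrt2$, gives $\exp(\Theta(n))$. Replacing $\sqrt2$ by $\pi$ gives finite constants that eventually exceed $\exp(n^{1.26})$. A disk admits no finite constant.
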